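# A Leave-One-Out Analysis of Order Statistic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulations of failures, queues and auctions often need only the $k$th smallest of $n$ i.i.d. random variables. The paper *Efficiently Sampling Order Statistics* generates this value by cutting the line into $m$ buckets and first drawing the bucket $B_T$ that contains it, the number $n_T$ of variables in that bucket, and its rank $k_T$ among them. Its main guarantee is that this step takes expected time $O(H(\boldsymbol\omega)+\mathbb E(\log n_T))$, where $\boldsymbol\omega$ is the law of the bucket, and that an optimal bucketing leaves $\mathbb E(n_T)=O(n/m)$ variables. It also gives an exact formula for $\mathbb E(n_T)$.

We prove each of these results in a few lines, with no integral evaluations, limiting arguments or coding theorems. The running time comes from a doubling search. Both statements about $n_T$ come from setting one variable aside and asking where it lands among the others. The argument gives $\mathbb E(n_T)\le 1+2n/m$ for all $n$, $k$ and $m$, and extends to variables that are not identically distributed.

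## 1 Introduction

The lifetime of a redundant system and the price in a second-price auction are both order statistics. A Monte Carlo study of either needs many copies of $X_{(k,n)}$, the $k$th smallest of $X_1,\dots,X_n\overset{i.i.d.}{\sim}F$. Drawing all $n$ variables for each copy is wasteful. The bucketing method of [1] draws only those that share a bucket with $X_{(k,n)}$, so its efficiency depends on how quickly that bucket can be sampled and on how crowded it is. The second question needs care, because the bucket is selected by the same variables that are being counted. Our aim is to answer both questions by elementary means.

### 1.1 Our Contributions

The main theorem of [1] is its running time guarantee, Theorem 4.2, together with the occupancy bound, Theorem 4.3. These come with a correctness statement, Theorem 4.1, and an exact formula for the occupancy, Theorem 4.4. We prove all four from scratch and keep their numbers.

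| Theorem | Argument in [1] | Argument here |
|---|---|---|
| 4.2 | Sampling time identified with entropy, then the chain rule and maximum entropy of the geometric law | Doubling search, with list positions at most $1/\omega_T$ and $n_T^2$ |
| 4.3 | Approximate linearity under bisection as $m\to\infty$ | Three events, of probabilities at most $1/n$, $1/m$ and $1/m$ |
| 4.4 | Conditioning on $X_{(k,n)}$ and evaluating beta integrals, equations (22)–(41) | One use of the law of total probability |

*Table 1: The two sets of proofs. For Theorem 4.1 we use essentially the same conditioning as [1].*

Setting one variable aside also shortens the analysis of rejection sampling in [1], and gives an occupancy bound for heterogeneous variables that [1] does not have. We do not revisit its separate results on empirical distribution functions, Markov chains and root finding.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the four theorems, Section 5 gives consequences, and Section 6 concludes. The proofs are in the appendix, and Section 7.1 contains the whole proof of Theorems 4.1–4.4.

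## 2 Related Work

Devroye 1986 [2] covers the classical generators for order statistics. Hörmann and Derflinger 2002 [3] use transformed density rejection, and Morrison and Pinkney 2019 [4] treat non-identical variables with known inverse distribution functions. The bucketing algorithm, its tables and the results reproved here are due to [1]. We know of no other proof of its Theorems 4.3 and 4.4 for general $k$.

Counts similar to $n_T$ have been studied elsewhere. Mahmoud et al. 2000 [5] analyze bucket selection. Brands, Steutel and Wilms 1994 [6] find the law of the number of ties for the maximum of a discrete sample, which is $n_T$ when $k=n$. The resulting formula for the mean, recorded by Daly 2025 [7, equation (3)], is the case $k=n$ of the equalities in (5) below. For observations near a general order statistic, Pakes and Li 1998 [8] and Daly [7] use mixed binomial representations, as does [1].

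Our tools are classical, and our contribution is their use on this problem. Conditioning on one observation is the standard treatment of order statistics with a single outlier; see David and Nagaraja 2003 [9]. Doubling search is analyzed by Bentley and Yao 1976 [10]. The bound $1/r$ on the $r$th largest probability of a distribution underlies Wyner 1972 [11], and Elias 1975 [12] combines it with codes of logarithmic length, much as we combine it with search.

Two general theorems on sampling from tables are also relevant. Knuth and Yao 1976 [13] justify the link between entropy and sampling cost on which [1] relies. If reals can be rounded to integers at unit cost, the alias method of Walker 1977 [14] samples any stored table in constant time, which gives the time bound in that stronger model. Neither result bounds $n_T$, and we use neither.

## 3 Overview

As in [1], the distribution function $F$ is continuous, $1\le k\le n$, and computation is on a real RAM. Arithmetic, comparisons, table lookups and uniform random numbers have unit cost, and evaluating $F$ costs $c_F$. Initialization is done once and is counted separately from the expected time per sample. Logarithms are to base 2, and $H(\boldsymbol\omega)=\sum_j\omega_j\log(1/\omega_j)$.

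### 3.1 Solution Overview

The method of [1] has two stages. A discrete sampler draws $(T,n_T,k_T)$. A continuous sampler then returns the $k_T$th smallest of $n_T$ independent draws from $F$ conditioned on $B_T$.

To analyze $n_T$, we use symmetry: $\mathbb E(n_T)$ is $n$ times the probability that $X_n$ lies in $B_T$. This event occurs exactly when $X_n$ falls in a range of buckets determined by $X_1,\dots,X_{n-1}$. Unlike $B_T$, that range is independent of $X_n$.

## 4 Discrete Sampler

**Definition 1.** *A bucketing is a sequence $-\infty=x_0<x_1<\dots<x_m=\infty$, with buckets $B_j=[x_{j-1},x_j)$. Put $u_j=F(x_j)$ and $\alpha_j=u_j-u_{j-1}$. When $\alpha_j>0$, let $F_j$ be $F$ conditioned on $B_j$. The label $J_i\in[m]$ is the index of the bucket containing $X_i$.*

**Definition 2.** *Let $T$ be the $k$th smallest of $J_1,\dots,J_n$, counted with multiplicity, so that $X_{(k,n)}\in B_T$. Put*

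$$n_T=\#\{i:J_i=T\},\qquad k_T=k-\#\{i:J_i<T\},$$

*and let $\omega_j=\mathbb P(T=j)$ and $\mu_j=\mathbb E(n_T\mid T=j)$, with $\omega_j\mu_j=0$ if $\omega_j=0$. A bucketing is optimal if it minimizes $\mathbb E(n_T)$ for the given $m$.*

Note that $1\le k_T\le n_T$. The first theorem says that the two-stage method is exact.

**Theorem 4.1.** *Given $(T,n_T,k_T)=(j,a,b)$, the variable $X_{(k,n)}$ is distributed as the $b$th smallest of $a$ independent draws from $F_j$.*

### 4.1 Discrete Problem Solution

The event $(T,n_T,k_T)=(j,a,b)$ says that $k-b$ variables lie to the left of $B_j$ and $a$ lie inside it. For $1\le b\le k$ and $b\le a\le b+n-k$, it has the multinomial probability

$$p(j,a,b)=\frac{n!}{(k-b)!\,a!\,(n-k-a+b)!}\;u_{j-1}^{\,k-b}\,\alpha_j^{\,a}\,(1-u_j)^{n-k-a+b}.\tag{1}$$

These are the tables of [1]. We specify only their order and the way they are read.

Consider a list of probabilities summing to 1, with stored partial sums $C_1,C_2,\dots$, and take $C_r=1$ beyond its end. The routine **Search** draws $U$ uniformly from $[0,1)$ and compares it with $C_1,C_2,C_4,\dots$ until $U<C_{2^h}$. It then returns the least $r\le 2^h$ with $U<C_r$, found by binary search.

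> **Algorithm 1** Discrete sampler with doubling search
>
> **Require:** $n$, $k$, $F$ and a bucketing.
> **Ensure:** A sample of $(T,n_T,k_T)$.
>
> *Initialization, omitting entries of probability zero:*
>
> 1. Compute (1) and $\omega_j=\sum_{a,b}p(j,a,b)$.
> 2. List the buckets by decreasing $\omega_j$, and store the partial sums.
> 3. For each $j$, list the pairs $(a,b)$ lexicographically with probabilities $p(j,a,b)/\omega_j$, and store the partial sums.
>
> *For each sample:*
>
> 4. Search the list of buckets to obtain $j$.
> 5. Search the list of pairs for $j$ to obtain $(a,b)$, and **return** $(j,a,b)$.

### 4.2 Initialization Complexity Analysis

There are at most $mnk$ entries in (1), and each takes constant time once factorials and powers are tabulated. Initialization therefore costs $O(mnk+c_Fm)$, as in [1], plus $O(m\log m)$ for sorting. The sorting cost is absorbed whenever $m\le 2^n$.

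### 4.3 Sampling Complexity Analysis

**Theorem 4.2.** *For every bucketing, Algorithm 1 samples $(T,n_T,k_T)$ exactly in expected time $O(1+H(\boldsymbol\omega)+\mathbb E(\log n_T))$. For an optimal bucketing, or one with all $\alpha_j=1/m$, this is $O(1+\log m+\log(1+n/m))$. The implied constants are absolute.*

**Theorem 4.3.** *If all $\alpha_j=1/m$, then $\mathbb E(n_T)\le 1+2n/m$. The same bound therefore holds for an optimal bucketing.*

The statements in [1] omit the additive ones. For $n\ge2$, the leading 1 in Theorem 4.2 can be dropped (Section 7.3). For $m\le n$, the bounds under an optimal bucketing then read $O(\log m+\log\frac nm)$ and $O(\frac nm)$, as in [1]. For larger $m$, since $n_T\ge1$, the rate $O(n/m)$ must refer to $\mathbb E(n_T)-1$. This is how the proof in [1] uses it, and it is what Theorem 4.3 gives.

### 4.4 Cost of a Bucketing

The occupancy of an arbitrary bucketing has a closed form, which [1] uses to optimize the thresholds.

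**Theorem 4.4.** *Let $\phi_j$ and $\psi_j$ be the masses of $[u_{j-1},u_j]$ under $\mathrm{Beta}_{k-1,n-k+1}$ and $\mathrm{Beta}_{k,n-k}$. In the degenerate cases, take $\phi=(1,0,\dots,0)$ if $k=1$ and $\psi=(0,\dots,0,1)$ if $k=n$. Then*

$$\omega_j\mu_j=n\big[\omega_j-u_{j-1}\phi_j-(1-u_j)\psi_j\big],\qquad \mathbb E(n_T)=n\sum_{j=1}^m\big[u_j\psi_j-u_{j-1}\phi_j\big].\tag{2}$$

## 5 Continuous Problem

This section derives the sublinear sampling costs and one extension. Nothing in it is needed for Section 4.

### 5.1 Balancing with the Discrete Sampler

**Corollary 5.1.** *Suppose all $\alpha_j=1/m$ and each $F_j$ can be sampled in expected time at most $\gamma$, where $\gamma\ge1$. Then $X_{(k,n)}$ can be sampled exactly in expected time $O(\log m+\gamma(1+n/m))$. For $m=n$ this is $O(\log n+\gamma)$.*

When only draws from $F$ are available, [1] produces outputs in batches. It samples $s$ triples first, and then reads one stream of draws from $F$, giving each draw to a triple that still needs a point of that bucket. The following is Theorem 5.2 of [1], with an explicit error term.

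**Theorem 5.2.** *Let $C_{RS}=\max_{j:\alpha_j>0}\omega_j\mu_j/\alpha_j$, and let $C^*$ be the maximum of the $\mathrm{Beta}_{k,n-k+1}$ density $g$. The expected number of draws per output tends to $C_{RS}$ as $s\to\infty$. Every bucketing has $C_{RS}\ge C^*$, and for every $m$ some bucketing has $C_{RS}\le C^*+n/m$.*

For $n\ge 2$ we have $C^*=g(\frac{k-1}{n-1})$, which is $\Theta\big(n/\sqrt{\min(k,n-k+1)}\big)$ by Stirling's formula. Thus $m=\lceil\sqrt n\rceil$ gives $O(\sqrt n)$ draws per output when $k$ and $n-k$ are both of order $n$. The condition on $n-k$, omitted in [1], is needed: $C^*=n$ when $k=n$.

### 5.2 Extension to Heterogeneous Random Variables

**Proposition 5.3.** *Let $X_1,\dots,X_n$ be independent with continuous, possibly different, distribution functions. Choose buckets of equal mass under the average of these distributions, so that $\sum_i\mathbb P(J_i=j)=n/m$ for every $j$. Then $\mathbb E(n_T)\le1+3n/m$.*

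## 6 Conclusion

The guarantees of [1] for its discrete sampler follow from two facts. Position $r$ of a list can be reached in $O(1+\log r)$ comparisons. A variable lies in the selected bucket exactly when its label falls between two consecutive order statistics of the other labels. The first fact gives the running time, and the second gives the occupancy bound, the exact formula and the cost of rejection sampling.

## 7 Appendix

### 7.1 Discrete Problem

**Theorem 4.1.** *Given $(T,n_T,k_T)=(j,a,b)$, the variable $X_{(k,n)}$ is distributed as the $b$th smallest of $a$ independent draws from $F_j$.*

*Proof.* Condition on all the labels. They determine $(j,a,b)$, and the $X_i$ are now independent with laws $F_{J_i}$. Moreover, $X_{(k,n)}$ is the $b$th smallest of the $a$ variables labeled $j$. Its conditional law is therefore the stated one, which depends on the labels only through $(j,a,b)$. □

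We treat $n_T$ next and return to the running time afterwards.

**Lemma 1.** *Let $L\le R$ be the $(k-1)$th and $k$th smallest of $J_1,\dots,J_{n-1}$, with $L=1$ if $k=1$ and $R=m$ if $k=n$. Then $(L,R)$ is independent of $J_n$, and*

$$T=\begin{cases}L&\text{if }J_n<L,\\ J_n&\text{if }L\le J_n\le R,\\ R&\text{if }J_n>R,\end{cases}\tag{3}$$

$$\omega_j\mu_j=n\,\mathbb P(J_n=T=j).\tag{4}$$

*Proof.* The pair $(L,R)$ depends only on the first $n-1$ labels. Sort these and insert $J_n$. If $J_n<L$, then $L$ moves up to position $k$. If $J_n>R$, then $R$ stays in position $k$. Otherwise $J_n$ can be placed in position $k$. This proves (3). For (4), take expectations in $n_T1_{T=j}=\sum_i1_{J_i=T=j}$ and use symmetry. □

**Theorem 4.3.** *If all $\alpha_j=1/m$, then $\mathbb E(n_T)\le 1+2n/m$. The same bound therefore holds for an optimal bucketing.*

*Proof.* Equal masses are attainable because $F$ is continuous. By Lemma 1,

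$$\begin{aligned}\frac{\mathbb E(n_T)}{n}&=\mathbb P(J_n=T)=\mathbb P(L\le J_n\le R)\\&\le\mathbb P(L<J_n<R)+\mathbb P(J_n=L)+\mathbb P(J_n=R).\end{aligned}\tag{5}$$

If $L<J_n<R$, then $X_n$ is the only variable in $B_T$. At most one of the $n$ variables has this property, so by symmetry the first term is at most $1/n$. The other two terms each equal $1/m$, since $J_n$ is uniform on $[m]$ and independent of $(L,R)$. □

**Theorem 4.4.** *For every bucketing, $\omega_j\mu_j=n[\omega_j-u_{j-1}\phi_j-(1-u_j)\psi_j]$ and $\mathbb E(n_T)=n\sum_j[u_j\psi_j-u_{j-1}\phi_j]$.*

*Proof.* The $F(X_i)$ are independent uniform variables, and the $r$th smallest of $n-1$ such variables has law $\mathrm{Beta}_{r,n-r}$. Hence $\phi_j=\mathbb P(L=j)$ and $\psi_j=\mathbb P(R=j)$, and the conventions make this true for $k=1$ and $k=n$ as well. Split the event $T=j$ according to whether $J_n<j$, $J_n=j$ or $J_n>j$. By Lemma 1,

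$$\begin{aligned}\omega_j&=\mathbb P(J_n<j,\ L=j)+\mathbb P(J_n=T=j)+\mathbb P(J_n>j,\ R=j)\\&=u_{j-1}\phi_j+\frac{\omega_j\mu_j}{n}+(1-u_j)\psi_j.\end{aligned}$$

This is the first identity. Summing it over $j$, with $\sum_j\omega_j=\sum_j\psi_j=1$, gives the second. □

**Theorem 4.2.** *Algorithm 1 is exact and takes expected time $O(1+H(\boldsymbol\omega)+\mathbb E(\log n_T))$. For an optimal or equal-mass bucketing, this is $O(1+\log m+\log(1+n/m))$.*

*Proof.* Search returns position $r$ with probability $C_r-C_{r-1}$, where $C_0=0$, so the algorithm is exact. It reaches that position with at most $2\lceil\log r\rceil+1\le3+2\log r$ comparisons and constant work per comparison.

Bucket $j$ has position at most $1/\omega_j$, because it and all its predecessors have probability at least $\omega_j$. The pair $(a,b)$ has position at most $a^2$, because it and all its predecessors lie in $[a]\times[a]$. Every run therefore makes at most

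$$6+2\log(1/\omega_T)+4\log n_T$$

comparisons, and this quantity has mean $6+2H(\boldsymbol\omega)+4\,\mathbb E(\log n_T)$.

Concavity of the logarithm gives $H(\boldsymbol\omega)\le\log\mathbb E(1/\omega_T)\le\log m$ and $\mathbb E(\log n_T)\le\log\mathbb E(n_T)$. The second claim now follows from Theorem 4.3. □

### 7.2 Continuous Problem

**Corollary 5.1.** *With equal masses and conditional draws of expected cost at most $\gamma$, where $\gamma\ge1$, an exact sample costs $O(\log m+\gamma(1+n/m))$.*

*Proof.* Run Algorithm 1, draw $n_T$ points from $F_T$, and select the $k_T$th smallest. Selection from $a$ numbers takes $O(a)$ time [15]. Theorem 4.1 gives exactness, and Theorems 4.2 and 4.3 give the cost. □

**Theorem 5.2.** *The expected number of draws per output tends to $C_{RS}$. Every bucketing has $C_{RS}\ge C^*$, and some $m$-bucketing has $C_{RS}\le C^*+n/m$.*

*Proof.* Consider only buckets with $\alpha_j>0$. The gaps between visits of the stream to $B_j$ are i.i.d. with mean $1/\alpha_j$ and are independent of the triples. The time $W_j$ at which all demand for $B_j$ is met is thus a sum of $s$ i.i.d. terms, one per triple, each with mean $\omega_j\mu_j/\alpha_j$. The batch uses $\max_jW_j$ draws. Since there are finitely many buckets, the law of large numbers in $L^1$ gives $\mathbb E(\max_jW_j)/s\to C_{RS}$.

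By Lemma 1,

$$\omega_j\mu_j/\alpha_j=n\,\mathbb P(L\le j\le R).\tag{6}$$

Also, $g(u)/n=\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}$ is the probability that exactly $k-1$ of $F(X_1),\dots,F(X_{n-1})$ lie below $u$. For $u_{j-1}<u<u_j$, this event implies $L\le j\le R$. Hence $C_{RS}\ge g(u)$ for all but finitely many $u\in[0,1]$, and $C_{RS}\ge C^*$ by continuity.

Conversely, $L<j\le R$ implies that exactly $k-1$ of the first $n-1$ labels are below $j$, which has probability $g(u_{j-1})/n$. So (6) is at most $C^*+n\,\mathbb P(L=j)$. For $k\ge2$, choose buckets of equal mass under the continuous law of $X_{(k-1,n-1)}$, so that $\mathbb P(L=j)=1/m$. For $k=1$, (6) is at most $n=C^*$ for every bucketing. □

**Proposition 5.3.** *If the $X_i$ are independent and $\sum_i\mathbb P(J_i=j)=n/m$ for all $j$, then $\mathbb E(n_T)\le1+3n/m$.*

*Proof.* Define $L_i$ and $R_i$ as in Lemma 1, omitting $J_i$ in place of $J_n$. Rule (3) is deterministic, so $J_i=T$ exactly when $L_i\le J_i\le R_i$. As before, at most one $i$ satisfies both inequalities strictly.

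Let $S$ be the set consisting of the $(k-1)$th, $k$th and $(k+1)$th smallest of all $n$ labels, where the $0$th is 1 and the $(n+1)$th is $m$. Deleting a label shifts positions by at most one, so $L_i,R_i\in S$ for every $i$. Since $J_i$ is independent of $(L_i,R_i)$,

$$\mathbb E(n_T)\le1+\sum_{i,j}\mathbb P(J_i=j)\,\mathbb P\big(j\in\{L_i,R_i\}\big)\le1+\frac nm\sum_j\mathbb P(j\in S)\le1+\frac{3n}m.\qquad\square$$

### 7.3 Closing Remarks

*The additive constant.* For $n\ge2$ we have $H(\boldsymbol\omega)+\mathbb E(\log n_T)\ge\frac12$, so the leading 1 in Theorem 4.2 is redundant. To see this, let $\omega_j$ be the largest bucket probability. Then $H(\boldsymbol\omega)\ge\log(1/\omega_j)\ge1-\omega_j$. The bucket $B_j$ holds exactly one variable with probability $n\alpha_j(1-\alpha_j)^{n-1}\le(1-1/n)^{n-1}\le\frac12$. Hence $\mathbb E(\log n_T)\ge\mathbb P(n_T\ge2)\ge\omega_j-\frac12$.

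*Random bits.* Theorem 4.2 remains true if randomness is supplied one fair bit at a time. Given the earlier comparisons, $U$ is uniform on a known interval, so the next comparison is a coin of known bias. Such a coin is simulated by comparing fresh bits with the binary digits of its bias until they differ, which takes two bits on average.

*Two steps that are no longer needed.* Equation (6) of [1] bounds $\sum_j\omega_j\log\mu_j$ by a multiple of $\mathbb E(\log n_T)$ without justification, and Jensen's inequality points the other way. The proof of Theorem 4.3 in [1] lets $m\to\infty$ with $n$ fixed, so it does not provide a constant uniform in $n$. The proofs above avoid both steps.
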